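\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[subsection]
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Square-Root Law for Off-Policy Multi-Agent\\ Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how often a team of cooperating agents must change its behavior policy in order to learn. For $n$ agents with smoothly parametrized policies, horizon $H$, and a budget of $N$ episodes, the number of rounds of data collection needed to reach an $\eps$-stationary policy is
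\[
\Theta\Big(\frac1\eps\sqrt{\frac{nH}{\log N}}\Big).
\]
The constants are absolute, and the result holds for budgets ranging from polynomial to nearly exponential. The lower bound applies to all algorithms, and to problems in which every $\eps$-stationary policy is nearly optimal for the team. The upper bound is attained by an importance-weighted policy gradient method. Thus a fixed behavior policy requires exponentially many samples, and about $\sqrt{nH}/\eps$ behavior policies are necessary and sufficient for polynomially many. The paper also obtains the optimal number of communication steps on networks of given diameter, and a version of the law for Nash equilibria of identical-interest games.
\end{abstract}

\section{Introduction}\label{intro}

In distributed multi-agent reinforcement learning (MARL), agents with private rewards cooperate over a network to maximize their average return \cite{zhang}. On-policy methods for this problem collect new data, and coordinate across the network, after every policy update. Communication-efficient actor-critic methods such as those of \cite{chen22} do so on the order of $\eps^{-2}$ times to bring the policy gradient down to norm $\eps$.

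Off-policy learning promises to lower this cost by letting one behavior policy serve many updates \cite{munos,espeholt}. Suttle et al.\ \cite{suttle} brought it to networked agents, with data and resource efficiency as the goal. Their algorithm follows one fixed behavior policy, reweights by the product of the agents' importance ratios, and is analyzed asymptotically. Later work gave finite-time bounds for off-policy evaluation over networks \cite{chen21} and reduced the number of communication rounds in cooperative games \cite{xiong}. The underlying question has remained open: how much can a team learn from stale data, and how often must it return to the environment with a new behavior policy?

We answer this question up to absolute constants. Suppose that data are collected in $D$ rounds, that behavior is fixed in advance within each round, and that $N$ episodes are played in total. The best achievable stationarity gap $\eps$ obeys
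\begin{equation}\label{law}
\eps\, D\,\sqrt{\log N}\;\asymp\;\sqrt{nH}
\end{equation}
whenever $N$ exceeds a fixed polynomial in the problem parameters and $\log N\lesssim nH/\log^4(1/\eps)$. The state space may be arbitrarily large, and no assumption is made on value functions. The law has three consequences.
\begin{enumerate}
\item With a fixed behavior policy, every algorithm needs $\exp(\Omega(nH))$ episodes. More generally, $D$ rounds cost $\exp(\Theta(nH/(D\eps)^2))$ episodes in the range above. No critic or variance reduction technique avoids this.
\item With polynomially many episodes, off-policy learning reduces the $nH/\eps^2$ rounds of the standard on-policy Frank--Wolfe method to their square root. Only a logarithmic factor more can be saved.
\item On networks of diameter $\Delta$, the optimal number of communication steps is of order $\Delta\eps^{-1}\sqrt{nH/\log N}$, when messages are unrestricted in size.
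\end{enumerate}

The main contribution is the lower bound. The number of rounds has been studied for a single agent with linear models, under the name deployment complexity \cite{huang}. With $d$ linear features, one batch can be exponentially worse than online learning \cite{zanette}, and $\Omega(\log\log d)$ batches can be necessary \cite{johnson}. Our proof is closer to parallel optimization. The idea of revealing one random direction per round is due to Nemirovski \cite{nemirovski}; see also \cite{bubeck,li}. The links of our chain are adapted from Carmon et al.\ \cite{carmon}, and chains of this kind give parallel lower bounds for nonconvex optimization \cite{zhou}. These constructions need more dimensions than rounds, whereas \eqref{law} calls for $1/\eps$ rounds even with polylogarithmically many agents. Babichenko and Rubinstein \cite{babichenko} embed exponentially long paths in potential games, but do not obtain a sharp dependence on the accuracy. We attach short chains to the leaves of a soft binary counter. The counter keeps the gradient concentrated on few directions, so the same agents can be reused many times while losing only a constant factor in the range of the reward.

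The upper bounds use known ingredients: Frank--Wolfe steps \cite{kakade,lacoste}, data reuse within a region of bounded R\'enyi divergence \cite{metelli}, and natural gradient steps with a logarithmic barrier \cite{runyu}. What is new is the count of rounds they achieve and its optimality.

Section \ref{model} gives the model and Section \ref{gradient} the off-policy gradient estimate. Section \ref{algs} describes the algorithms, Section \ref{results} states the results, and Section \ref{conclusions} lists what remains open. Proofs are in the appendix.

\section{Model Formulation}\label{model}

There are $n$ agents, a finite state space $S$, and finite action sets $A^i$. An episode has $H$ steps, and the state includes the step number. At step $h$ the agents observe $s_h$ and choose $a_h=(a^1_h,\dots,a^n_h)$, and an unknown transition kernel produces the next state. States and joint actions are observed by all. The rewards of agent $i$ are private and possibly random, and they sum over the episode to $R^i\in[0,1]$. The team return is $R=\frac1n\sum_iR^i$. Throughout,
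\[
M=nH
\]
is the number of decisions in an episode. Discounting is treated in Section \ref{extensions}.

Agent $i$ has a policy $\pi^i_{\theta^i}(a^i|s)$, where $\theta^i$ lies in a convex compact set $\Theta^i\subset\mathbb R^{d_i}$ and $d_i\ge1$. Put $\Theta=\prod_i\Theta^i$, $d=\sum_id_i$, $\pi_\theta=\prod_i\pi^i_{\theta^i}$, and $J(\theta)=E_\theta[R]$. We measure stationarity by the first-order gap
\[
\gap(\theta)=\max_{\vartheta\in\Theta}\ip{\nabla J(\theta)}{\vartheta-\theta}
=\sum_{i=1}^n\max_{\vartheta^i\in\Theta^i}\ip{\nabla_{\theta^i}J(\theta)}{\vartheta^i-\theta^i},
\]
and call $\theta$ \emph{$\eps$-stationary} if $\gap(\theta)\le\eps$. The gap vanishes exactly at the equilibria of the projected gradient ODE, which are the targets of actor-critic methods such as \cite{zhang,suttle}. It sums over the agents because in a large team each agent may affect $J$ by only $O(1/n)$. For one state, $H=1$, and unrestricted mixed strategies, it is the sum of the agents' best-response gains.

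An algorithm \emph{with $D$ rounds and $N$ episodes} knows the policy class. Before each round it uses everything observed so far, including all private rewards, to choose a number of episodes and a behavior policy for each. These behavior policies are arbitrary: they may be correlated across agents and need not belong to the class. The outcomes are revealed at the end of the round. After at most $D$ rounds and at most $N$ episodes in total, the algorithm outputs $\hat\theta\in\Theta$. A fixed behavior policy corresponds to $D=1$.

\section{Off-policy Policy Gradients}\label{gradient}

For an episode generated by $\pi_{\theta_0}$, define the joint importance weight and the local score at $\theta$ by
\[
w=\prod_{h=1}^H\prod_{i=1}^n\frac{\pi^i_{\theta^i}(a^i_h|s_h)}{\pi^i_{\theta^i_0}(a^i_h|s_h)},
\qquad
z^i=\sum_{h=1}^H\nabla_{\theta^i}\log\pi^i_{\theta^i}(a^i_h|s_h).
\]
The likelihood ratio identity gives
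\begin{equation}\label{pg}
\nabla_{\theta^i}J(\theta)=E_{\theta_0}[wRz^i].
\end{equation}
Although $w$ is a product of $M$ ratios, its second moment stays bounded while all agents move a fraction $M^{-1/2}$ of the way across their parameter sets.

\begin{lemma}\label{moment}
Under Assumption \ref{a:score} below, if $\theta,\theta_0\in\Theta$ and $\theta-\theta_0\in t(\Theta-\Theta)$ with $t\ge0$, then $E_{\theta_0}[w^2]\le\exp(Mt^2)$.
\end{lemma}

\section{Algorithms}\label{algs}

\subsection{Parametrized Policies}\label{algs:param}

Set
\[
\eta=\frac{\eps}{4M},\qquad K=\Big\lfloor\frac{16M}{\eps^2}\Big\rfloor+1,\qquad
\tau=\sqrt{\frac{\log N}{2M}},\qquad k=\Big\lfloor\frac\tau\eta\Big\rfloor+1,\qquad b=\Big\lfloor\frac NK\Big\rfloor .
\]
The algorithm performs at most $K$ iterations, grouped into rounds of $k$. At the start of a round, the current policy becomes the behavior policy and collects one batch of $b$ episodes for each iteration of that round. In an iteration, agent $i$ averages $wRz^i$ over an unused batch to obtain $\hat g^i$, and finds a maximizer $\vartheta^i$ of $\ip{\hat g^i}{\cdot}$ over $\Theta^i$. If $\sum_i\ip{\hat g^i}{\vartheta^i-\theta^i}\le3\eps/4$, the algorithm stops. Otherwise all agents update
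\[
\theta^i\leftarrow\theta^i+\eta(\vartheta^i-\theta^i).
\]
Algorithm \ref{alg} at the end of the paper gives pseudocode.

\subsection{Tabular Policies}\label{algs:tab}

Unrestricted tabular policies have unbounded scores and need a different method. Let each agent have $A$ actions. A policy $x$ consists of $p=n|S|$ distributions $x_e$, one for each row $e=(i,s)$, so that $d=pA$. A state occurs at most once in an episode, so $J$ is affine in each row. Let $Q_e(a)\in[-1,1]$ be the change in $J$ when row $e$ is replaced by the point mass at $a$. Then
\begin{equation}\label{adv}
\gap(x)=\sum_e\max_aQ_e(a),\qquad
Q_e(a)=E_x\Big[R\,\mathbb I_{\{s_h=s\}}\Big(\frac{\mathbb I_{\{a^i_h=a\}}}{x_e(a)}-1\Big)\Big],
\end{equation}
where $h$ is the step number of $s$. Set
\[
\lambda=\frac{\eps}{2d},\qquad \eps'=\sqrt{\lambda\eps},\qquad \eta=\frac1{20p},\qquad
L=\log\frac{8d}{\eps},\qquad \rho=\sqrt{\frac{\log N}{88L}},
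\]
and write $\norm{\Gamma}_x^2=\sum_{e,a}x_e(a)\Gamma_e(a)^2$.

Start from the uniform policy. Each iteration computes an estimate $\hat Q$ of \eqref{adv} from an unused batch, with the clipped weight $\min\{w,N^{1/4}\}$, and forms
\[
\hat\Gamma_e(a)=\hat Q_e(a)+\lambda/x_e(a)-\lambda A.
\]
The algorithm stops if $\norm{\hat\Gamma}_x\le\eps'/2$. Otherwise it sets $x_e(a)\leftarrow x_e(a)(1+\eta\hat\Gamma_e(a))$. A new round, with the current policy as behavior policy, begins when the sum of $\eta\norm{\hat\Gamma}_x$ over the current round exceeds $\rho$. We allow at most $K'=\lfloor8/(\eta\eps'^2)\rfloor+1$ iterations in total, and each round collects $K'$ batches of $\lfloor N/K'^2\rfloor$ episodes.

\subsection*{The Inner Loop}

If policies are kept private, computing $w$ takes one network-wide sum of log-ratios per iteration. This is the inner consensus loop of \cite{suttle}. If the policy classes and the initial point are common knowledge, that loop is unnecessary. The agents flood their private returns once per round. Each agent then has all the data and can carry out the same deterministic updates on its own copy of $\theta$.

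\section{Theoretical Results}\label{results}

We first state matching upper and lower bounds on the number of rounds, and then give extensions. The letters $c$ and $C$ denote positive absolute constants, which we have not tried to optimize.

\subsection{Assumptions}

\begin{assumption}\label{a:score}
Each $\pi^i_{\theta^i}(a^i|s)$ is positive and twice continuously differentiable in $\theta^i$. For all $\theta^i\in\Theta^i$, $\delta\in\Theta^i-\Theta^i$, $s$, and $a^i$,
\[
|\ip{\nabla\log\pi^i_{\theta^i}(a^i|s)}{\delta}|\le1,\qquad
|\delta^T\nabla^2\log\pi^i_{\theta^i}(a^i|s)\,\delta|\le1 .
\]
\end{assumption}

This fixes the scale of the parametrization. Any positive, twice continuously differentiable class on a compact set satisfies the two bounds with some $G\ge1$ and $G^2$ in place of $1$. The proof of Theorem \ref{upper} then applies with $\eps/G$ in place of $\eps$, after all update directions are divided by $G$.

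\subsection{Round Complexity}

\begin{theorem}\label{upper}
Let Assumption \ref{a:score} hold, $0<\eps\le1$, and $N\ge(6dH/\eps)^{16}$. In every environment, Algorithm \ref{alg} returns an $\eps$-stationary point with probability at least $2/3$. It uses at most $N$ episodes and at most
\[
1+\frac7\eps\sqrt{\frac{nH}{\log N}}
\]
rounds.
\end{theorem}

\begin{theorem}\label{lower}
Let $0<\eps\le c$ and $nH/\eps\le N\le\exp\big(c\,nH/\log^4(1/\eps)\big)$. There is a policy class with binary actions and $d=nH$, satisfying Assumption \ref{a:score}, with the following property. For every algorithm with $N$ episodes and
\[
D\le\frac c\eps\sqrt{\frac{nH}{\log N}}
\]
rounds, there is an environment in which
\begin{enumerate}
\item[(i)] every $\eps$-stationary $\theta$ has $J(\theta)\ge0.9$, and
\item[(ii)] the output of the algorithm has $E[J(\hat\theta)]\le0.55$.
\end{enumerate}
In particular, $\hat\theta$ is $\eps$-stationary with probability less than $2/3$. For $H=1$ the environment has one state, and the conclusion also holds for the class of all mixed strategies.
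\end{theorem}

By (i), the hard environments have no poor stationary points. By (ii), too few rounds cost a constant fraction of the optimal return. Combining the two theorems gives the main result.

\begin{corollary}\label{main}
Let $0<\eps\le c$, $d\ge nH$, and $(6dH/\eps)^{16}\le N\le\exp(c\,nH/\log^4(1/\eps))$. In the worst case over environments and over classes of dimension at most $d$ satisfying Assumption \ref{a:score}, the least number of rounds in which $N$ episodes yield an $\eps$-stationary point with probability $2/3$ is
\[
\Theta\Big(\frac1\eps\sqrt{\frac{nH}{\log N}}\Big).
\]
\end{corollary}

Solving for $N$ shows that the optimal sample complexity with $D$ rounds is
\[
\exp\Big(\Theta\Big(\frac{nH}{(D\eps)^2}\Big)\Big)
\qquad\text{for}\qquad
C\log^2\frac1\eps\le D\eps\le c\sqrt{\frac{nH}{\log(dH/\eps)}} .
\]
Theorem \ref{lower} with $\eps$ a small constant shows that one round requires $\exp(\Omega(nH))$ episodes. For $H=1$ this applies to the setting of \cite{suttle} with a single state, where a linear critic with one feature is exact.

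\subsection{Extensions}\label{extensions}

Suppose that the agents communicate over a fixed connected graph. In one communication step, each agent may send arbitrary messages to its neighbors. Any number of episodes may be played between two steps, according to a schedule fixed in advance.

\begin{corollary}\label{network}
Let $2\le\Delta\le n/2$, and let the policy classes be common knowledge. Under the conditions of Corollary \ref{main}, the least number of communication steps, in the worst case over problems and graphs of diameter at most $\Delta$, is $\Theta\big(\Delta\,\eps^{-1}\sqrt{nH/\log N}\big)$.
\end{corollary}

The next theorem does not use Assumption \ref{a:score}.

\begin{theorem}\label{tabular}
Let $0<\eps\le1$, $d=n|S|A$, $L=\log(8d/\eps)$, and $\log N\ge CL^2$. With probability at least $2/3$, the algorithm of Section \ref{algs:tab} returns an $\eps$-stationary tabular policy within $N$ episodes and $1+54\,\eps^{-1}\sqrt{dL/\log N}$ rounds.
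\end{theorem}

Consider $n$-player identical-interest games with two actions per player. In the common range of Theorems \ref{lower} and \ref{tabular}, the number of rounds needed to bring the total best-response gain below $\eps$ is $\eps^{-1}\sqrt{n/\log N}$, up to a factor $O(\sqrt{\log(n/\eps)})$.

The lower bound also bears on the per-agent notion of $\eps$-Nash equilibrium used in \cite{song,xiong}, which implies $\gap\le n\eps$. Take $N$ polynomial in $1/\eps$ and $n$ a large multiple of $\log^5(1/\eps)$. Theorem \ref{lower} then gives $\Omega(\eps^{-1}\log^{-3}(1/\eps))$ rounds. So in our model of rounds, a rate such as the $\eps^{-3/4}$ of \cite{xiong} cannot hold uniformly over games with constants and sample size polynomial in $n$ and $1/\eps$, respectively.

Finally, consider the discounted objective $J_\gamma=(1-\gamma)E\sum_{t\ge0}\gamma^t\bar r_t$, with $\bar r_t\in[0,1]$, $\gamma\ge1/2$, and restarts. The law holds with $H$ replaced by $1/(1-\gamma)$, up to a factor $O(\sqrt\ell)$ in the upper bound, where $\ell=\log(n/((1-\gamma)\eps))$. Indeed, derivatives of $E[\bar r_t]$ along $\Theta-\Theta$ are at most $n(t+1)$ in absolute value, so truncation after $O(\ell/(1-\gamma))$ steps changes the gap by at most $\eps/2$. For the lower bound, run the hard environment for $H=\lceil1/(1-\gamma)\rceil$ steps without reward. Then enter an absorbing state whose reward is $1$ with probability $R$ and $0$ otherwise. This gives $J_\gamma=\gamma^HJ$ with $\gamma^H\ge1/8$.

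\section{Conclusions}\label{conclusions}

We have determined the trade-off between data and behavior policy updates in cooperative policy optimization. Off-policy learning yields a quadratic saving in rounds over the standard on-policy guarantee. Reducing the rounds by a further factor $q$ multiplies the logarithm of the sample size by about $q^2$.

Several questions remain. Our lower bound stops at $\log N\asymp nH/\log^4(1/\eps)$, and our tabular upper bound needs quasi-polynomially many episodes. We count communication steps and do not limit the size of messages. Both algorithms use the joint importance weight, and we do not know whether local ratios alone, as tried in the experiments of \cite{suttle}, can attain the optimal number of rounds.

\appendix
\section{Appendix}

\subsection{Proofs of Lemma \ref{moment} and Theorem \ref{upper}}

\begin{proof}[Proof of Lemma \ref{moment}]
Integrating the score along the segment from $\theta_0$ to $\theta$ shows that each factor $y$ of $w$ lies in $[e^{-t},e^t]$. Reveal the $M$ decisions one at a time. Given the past, $y$ has mean $1$. Taking expectations in $(e^t-y)(y-e^{-t})\ge0$ bounds its conditional second moment by $2\cosh t-1\le e^{t^2}$. Now multiply the $M$ bounds.
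\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The algorithm uses at most $Kb\le N$ episodes. Since $K\le17M/\eps^2$ and $k\ge\tau/\eta$, the number of rounds is at most
\[
\lceil K/k\rceil\le1+\frac{17}{4\eps\tau}\le1+\frac7\eps\sqrt{\frac M{\log N}}.
\]

Each gradient is estimated after $j\le k-1$ steps from the behavior parameter $\theta_0$. By convexity $\theta-\theta_0\in j\eta(\Theta-\Theta)$, and $j\eta\le\tau$. Lemma \ref{moment} therefore gives $E[w^2]\le\sqrt N$.

Define the seminorm $\norm{y}_{(i)}=\max_{\delta\in\Theta^i-\Theta^i}\ip y\delta$, so that $\norm{z^i}_{(i)}\le H$. Given the batches used so far, the next batch consists of independent episodes of $\pi_{\theta_0}$. We use \eqref{pg} and compute the variance in the Euclidean seminorm of Theorem \ref{t:john}. This gives
\[
E\sum_i\norm{\hat g^i-\nabla_{\theta^i}J}_{(i)}\le\sum_iH\sqrt{d_i\sqrt N/b}\le dHN^{1/4}/\sqrt b .
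\]
Let $X=dH/\eps$. Then $K\le17X^2$ and $b\ge N/(2K)$. By Markov's inequality and a union bound, the error $\sum_i\norm{\hat g^i-\nabla_{\theta^i}J}_{(i)}$ is at most $\eps/4$ in all iterations, except with probability at most
\[
4\sqrt2\,K^{3/2}XN^{-1/4}\le400X^4N^{-1/4}<1/3 .
\]

Assume that all errors are at most $\eps/4$. If the algorithm stops, then $\gap(\theta)\le\eps$. Otherwise $\delta=\vartheta-\theta$ satisfies $\ip{\nabla J}\delta\ge\eps/2$. Let $l$ be the log-likelihood of an episode along the line $\theta+t\delta$. Then $J''=E[R(l'^2+l'')]\ge-M$, so the step increases $J$ by at least $\eta\eps/2-M\eta^2=\eps^2/(16M)$. Since $J\in[0,1]$, there cannot be $K$ such steps, and the algorithm stops.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We first construct a function of $T$ hidden coordinates. We then embed it in an environment and show that all stationary points have high return. Finally, we show that a round reveals at most one coordinate. Set
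\[
\Lambda=\sqrt{\frac{M}{720\log N}},\qquad m=\Big\lfloor\log_2\frac{10^{-4}}\eps\Big\rfloor,\qquad
B=\lfloor10^{-5}\Lambda\rfloor,\qquad T=(2^m-1)(B+1).
\]
For small enough $c$, the hypotheses give
\begin{equation}\label{params}
m\ge1,\qquad \Lambda\ge10^5m^2,\qquad N\ge10^4,\qquad T\le10\cdot2^m\Lambda\le N .
\end{equation}
All coordinates below range over $[-\Lambda,\Lambda]$.

\paragraph{A short chain.}
Let $\sigma(t)$ equal $0$ for $t\le1$, $\sin^2(\pi(t-1)/2)$ on $[1,2]$, and $1$ for $t\ge2$. Then
\begin{equation}\label{sigma}
\sigma'=\pi\sqrt{\sigma(1-\sigma)}\le\pi/2 .
\end{equation}
Let $\psi$ be the continuously differentiable function with $\psi(t)=t$ for $t\le4$, $\psi'(t)=5-t$ on $[4,5]$, and $\psi'(t)=0$ for $t\ge5$. Let $\phi$ be the odd function that agrees with $\psi$ on $[0,\infty)$. For $(\chi,\omega)=(\phi,5)$ or $(\psi,\Lambda)$, define the link
\[
\mathcal L_\chi(t,t')=\sigma(t)\big(\omega+\chi(t')\big)-\sigma(-t)\big(\omega-\chi(t')\big).
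\]
It vanishes for $|t|\le1$. Since $|\chi|\le\omega$,
\[
|\mathcal L_\chi|\le2\omega,\qquad 0\le\partial_1\mathcal L_\chi\le\pi\omega,\qquad
\partial_2\mathcal L_\chi=\sigma(|t|)\chi'(t')\in[0,1].
\]
Define
\[
f(t_1,\dots,t_{B+1})=3\Lambda+\phi(t_1)+\sum_{j=1}^{B-1}\mathcal L_\phi(t_j,t_{j+1})+\mathcal L_\psi(t_B,t_{B+1}).
\]
All partial derivatives of $f$ are nonnegative, and $\partial_jf=0$ when $t_j\ge5$. Moreover,
\begin{equation}\label{chain}
0\le f\le6\Lambda,\qquad \sum_{j\ne B}\partial_jf\le17B,\qquad \norm{\nabla f}_1\le17B+1+\pi\Lambda\le6\Lambda .
\end{equation}

\paragraph{The counter.}
Consider the binary tree whose leaves are the strings $\ell\in\{0,1\}^m$, ordered as binary numbers. Divide the coordinates of $u\in[-\Lambda,\Lambda]^T$ into consecutive groups of size $B+1$, one for each leaf $\ell\ne1^m$, in this order. A node of height $j\ge1$ is a string $\nu$ of length $m-j$. Its \emph{gate} $u_\nu$ is the last coordinate in the group of the leaf $\nu01^{j-1}$.

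Put $Z_j=6\Lambda(2+1/m)^j$. For a leaf $\ell\ne1^m$, let $g_\ell(u)$ be $f$ evaluated on the group of $\ell$, and let $g_{1^m}=Z_0$. For a node of height $j\ge1$, let
\[
g_\nu=(1-\sigma(u_\nu))\,g_{\nu0}+\sigma(u_\nu)\big(g_{\nu1}+(1+1/m)Z_{j-1}\big).
\]
Let $g$ be the function at the root, and let $Z=Z_m\le10\cdot2^m\Lambda$. By induction, $0\le g_\nu\le Z_j$. With $e_\nu$ the unit vector of the gate,
\begin{equation}\label{recursion}
\nabla g_\nu=\sigma'(u_\nu)\,W_\nu\,e_\nu+(1-\sigma(u_\nu))\nabla g_{\nu0}+\sigma(u_\nu)\nabla g_{\nu1},
\end{equation}
where
\[
W_\nu=g_{\nu1}+(1+1/m)Z_{j-1}-g_{\nu0}\in[Z_{j-1}/m,\;Z_j].
\]
Since $(\pi/2)Z_j+4Z_{j-1}\le4Z_j$, induction also gives
\begin{equation}\label{basic}
\nabla g_\nu\ge0,\qquad \norm{\nabla g_\nu}_1\le4Z_j,\qquad \partial_rg(u)=0\text{ whenever }u_r\ge5 .
\end{equation}

\begin{lemma}\label{hiding}
If $|u_r|\le1$ for all $r\ge t$, then $g(u)=g(u_1,\dots,u_t,0,\dots,0)$.
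\end{lemma}
\begin{proof}
Unrolling the recursion writes $g$ as a weighted average, over leaves, of $g_\ell$ plus a constant depending on $\ell$. The weights depend only on the values of $\sigma$ at the gates. These values agree at the two points, since they vanish at gates of index at least $t$.

Let coordinate $t$ belong to the group of $\ell_0$. A leaf $\ell>\ell_0$ has the form $\nu10^{j-1}$, so its weight contains the factor $\sigma(u_\nu)$. This gate is the last coordinate of the group of $\ell-1\ge\ell_0$, so the weight is zero. Leaves $\ell<\ell_0$ involve only coordinates below $t$. In $g_{\ell_0}$, the links whose first argument has index at least $t$ vanish at both points, and the other terms involve only coordinates up to $t$.
\end{proof}

The next lemma is the purpose of the counter. Near any point, $m+2$ coordinates control both the suboptimality and the whole gradient, up to a term that does not depend on the number of leaves.

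\begin{lemma}\label{sparse}
For every $\bar u$ there are a set $I$ of at most $m+2$ coordinates and $r_0\in I$ such that, whenever $\norm{u-\bar u}_\infty\le1/6$,
\begin{align}
\norm{\nabla g(u)}_1&\le17B+5m\sum_{r\in I}\partial_rg(u),\label{sp1}\\
1-g(u)/Z&\le\partial_{r_0}g(u)+\frac m{Z_0}\sum_{r\in I}\partial_rg(u).\label{sp2}
\end{align}
\end{lemma}
\begin{proof}
Descend from the root, moving from $\nu$ to $\nu1$ if $\bar u_\nu>3/2$ and to $\nu0$ otherwise. Call the nodes visited $\nu_m,\dots,\nu_1$, and the final leaf $\ell$. Put the $m$ gates of these nodes in $I$. If $\ell=1^m$, let $r_0$ be any of them. Otherwise let $r_0$ be the first of the first $B$ coordinates of the group of $\ell$ with $|\bar u_{r_0}|\le3$, or the last coordinate of the group if there is none. In this case, add $r_0$ and the $B$-th coordinate of the group to $I$.

Fix $u$. Let $\delta_j\in\{\sigma(u_{\nu_j}),1-\sigma(u_{\nu_j})\}$ be the weight of the child of $\nu_j$ that is off the path. Then $\delta_j\le\sigma(5/3)=1-\sigma(4/3)=3/4$, so \eqref{sigma} gives $\sigma'(u_{\nu_j})\ge\delta_j$. Define
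\[
q_j=\prod_{l>j}(1-\delta_l),\qquad \alpha_j=q_j\,\sigma'(u_{\nu_j})\,W_{\nu_j}.
\]
All terms of \eqref{recursion} are nonnegative. Hence $\alpha_j\le\partial_{\nu_j}g$ and $q_0\nabla g_\ell\le\nabla g$. The lower bounds on $\sigma'$ and $W_{\nu_j}$ give
\begin{equation}\label{off}
q_j\delta_jZ_{j-1}\le m\alpha_j .
\end{equation}
Unrolling \eqref{recursion} along the path, and using \eqref{basic} for the subtrees off the path, we obtain
\[
\norm{\nabla g}_1\le\sum_{j=1}^m\big(\alpha_j+4q_j\delta_jZ_{j-1}\big)+q_0\norm{\nabla g_\ell}_1
\le5m\sum_{j=1}^m\alpha_j+q_0\norm{\nabla g_\ell}_1 .
\]
The last term is zero if $\ell=1^m$. Otherwise, by \eqref{chain}, it is at most $17B$ plus the derivative of $g$ in the $B$-th coordinate of the group. This proves \eqref{sp1}.

By \eqref{off},
\[
1-q_0=\sum_{j=1}^mq_j\delta_j\le\frac m{Z_0}\sum_{r\in I}\partial_rg .
\]
If $\ell=1^m$, then $g\ge q_0Z$ and \eqref{sp2} follows. Otherwise it suffices to show $\partial_{r_0}g_\ell\ge1$, since then $q_0\le\partial_{r_0}g$. The predecessor of $r_0$ in its group, if there is one, has absolute value greater than $2$ at $u$, so its link contributes $\phi'(u_{r_0})$ or $\psi'(u_{r_0})$. If $r_0$ is among the first $B$ coordinates, then $|u_{r_0}|\le4$ and $\phi'(u_{r_0})=1$. If it is the last coordinate, it is the gate of a node at which the path takes the child $0$. Then $u_{r_0}\le5/3$ and $\psi'(u_{r_0})=1$.
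\end{proof}

\paragraph{The environment.}
Actions are $\pm1$, and the state is the history of joint actions. Let $\Theta^i=[-1/3,1/3]^H$ and $\pi^i_{\theta^i}(a|s_h)=(1+a\theta^i_h)/2$. Along a direction $\delta\in\Theta^i-\Theta^i$, the first derivative of $\log\pi^i$ is $a\delta_h/(1+a\theta^i_h)\in[-1,1]$, and the second is minus its square. Thus Assumption \ref{a:score} holds.

Index the decisions by $k=1,\dots,M$, and fix $v_1,\dots,v_T\in\{\pm1\}^M$. At the end of an episode with actions $(a_k)$, the environment draws independent $\xi_k\in[-1,1]$ with densities $(1+a_kt)/2$. It gives every agent the reward
\[
g(u)/Z,\qquad\text{where}\quad u_r=\frac\Lambda M\ip{v_r}\xi .
\]
Under $\pi_\theta$, the $\xi_k$ are independent with densities $(1+\theta_kt)/2$. Call the vectors \emph{incoherent} if $\Lambda|\ip{v_r}{v_{r'}}|\le M$ for all $r\ne r'$.

\begin{lemma}\label{benign}
If the vectors are incoherent and $\gap(\theta)\le\eps$, then $J(\theta)\ge0.9$.
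\end{lemma}
\begin{proof}
Since $E[\xi_k]=\theta_k/3$, the mean of $u_r$ is $\bar u_r=\Lambda\ip{v_r}\theta/(3M)$. Take $I$ from Lemma \ref{sparse}. Let $G=\max_{r\in I}E[\partial_rg(u)]$, attained at $r^*$, and consider the feasible direction $\delta=v_{r^*}/3-\theta$.

For a continuously differentiable $F$, integration by parts gives
\[
\frac{\partial}{\partial\theta_k}E[F(\xi_k)]=\int_{-1}^1F(t)\frac t2\,dt=\int_{-1}^1F'(t)\frac{1-t^2}4\,dt=E[F'(\xi_k)\kappa_k],
\qquad \kappa_k=\frac{1-\xi_k^2}{2(1+\theta_k\xi_k)} .
\]
The $\kappa_k$ are independent, lie in $[0,3/4]$, and have mean $1/3$. By the chain rule,
\begin{equation}\label{stein}
Z\gap(\theta)\ge Z\ip{\nabla J(\theta)}\delta=E\sum_r\partial_rg(u)\,Y_r,
\qquad Y_r=\frac\Lambda M\sum_kv_{rk}\delta_k\kappa_k .
\end{equation}
Here $|Y_r|\le\Lambda/2$ and $E[Y_r]=\Lambda\ip{v_r}{v_{r^*}}/(9M)-\bar u_r$.

Let $\mathcal E$ be the event that all $u_r$ and $Y_r$ are within $1/6$ of their means. Each is a sum of $M$ independent terms in $[-\Lambda/M,\Lambda/M]$. By Theorem \ref{t:hoeffding} and \eqref{params}, the probability $p_0$ that $\mathcal E$ fails satisfies
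\[
p_0\le4Te^{-M/(72\Lambda^2)}=4TN^{-10},\qquad\text{so that}\quad p_0\le Zp_0\le10^{-4}.
\]

On $\mathcal E$, consider any $r$ with $\partial_rg(u)>0$. By \eqref{basic}, $u_r<5$, so $\bar u_r\le5+1/6$. Incoherence then gives $Y_r\ge(\Lambda/9)\mathbb I_{\{r=r^*\}}-6$. By \eqref{sp1}, on $\mathcal E$ the sum in \eqref{stein} is at least
\[
\frac\Lambda9\partial_{r^*}g-6\norm{\nabla g}_1\ge\frac\Lambda9\partial_{r^*}g-102B-30m\sum_{r\in I}\partial_rg .
\]
Off $\mathcal E$, it is at least $-(\Lambda/2)\norm{\nabla g}_1\ge(\Lambda/9)\partial_{r^*}g-4\Lambda Z$. We take expectations and use $30m(m+2)\le\Lambda/90$ to get
\[
Z\gap(\theta)\ge\frac\Lambda{10}G-102B-4\Lambda Zp_0 .
\]
Now $Z\gap(\theta)\le10\cdot2^m\Lambda\eps\le10^{-3}\Lambda$ and $B\le10^{-5}\Lambda$. Therefore $G\le0.025$. Finally, \eqref{sp2} gives
\[
1-J(\theta)\le\Big(1+\frac{m(m+2)}{Z_0}\Big)G+p_0\le2G+p_0\le0.1 . \qedhere
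\]
\end{proof}

The gate of the root is coordinate $T_0=2^{m-1}(B+1)$.

\begin{lemma}\label{slow}
Let $v_1,\dots,v_T$ be independent and uniform in $\{\pm1\}^M$. Every algorithm with $N$ episodes and $D<T_0$ rounds has $E[J(\hat\theta)]\le0.51$, where the expectation includes the vectors.
\end{lemma}
\begin{proof}
Append a round $D+1$ consisting of one episode of $\pi_{\hat\theta}$. Its expected reward is $E[J(\hat\theta)]$.

Consider a modified experiment in which the reward in round $t$ is $g(u_1,\dots,u_t,0,\dots,0)/Z$. Couple it with the true experiment by using the same random seeds for the algorithm and for drawing $\xi$ from the actions. In the modified experiment, the vectors $\xi$ of round $t$ depend only on these seeds and on $v_1,\dots,v_{t-1}$. For each such $\xi$ and each $r\ge t$, Theorem \ref{t:hoeffding} gives
\[
P(|u_r|>1)\le2e^{-M/(2\Lambda^2)}=2N^{-360}.
\]
There are at most $T^2N\le N^3$ choices of round, episode, and $r$. So with probability at least $0.99$, every episode of every round $t$ has $|u_r|\le1$ for all $r\ge t$.

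On this event the two experiments coincide, by Lemma \ref{hiding} and induction on the round. Since $D+1\le T_0$, the last episode has $\sigma(u_{T_0})=0$. Its reward is then at most $Z_{m-1}/Z_m\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We have $T_0\ge10^{-9}\Lambda/(4\eps)$, so $D<T_0$ for small enough $c$. By Theorem \ref{t:hoeffding}, random vectors are incoherent with probability at least $1-2T^2N^{-360}\ge0.99$. By Lemma \ref{slow}, some incoherent choice has $E[J(\hat\theta)]\le0.51/0.99<0.55$, which is (ii). Lemma \ref{benign} gives (i). Markov's inequality bounds the success probability by $0.55/0.9<2/3$.

For $H=1$ and unrestricted mixed strategies with means $y_k\in[-1,1]$, draw $\xi_k$ with density $(1+a_kt/3)/2$ instead. The objective is then the function $J$ above at $\theta=y/3$, and the gap is unchanged by this rescaling. The proof of Lemma \ref{slow} does not use the law of $\xi$ given the actions, so both lemmas still apply.
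\end{proof}

\subsection{Proof of Corollary \ref{network}}

\begin{proof}
For the upper bound, run Algorithm \ref{alg} and flood the private returns for $\Delta$ steps after each round.

For the lower bound, take $\lfloor n/4\rfloor$ \emph{actors}, a path of $\Delta-1$ \emph{relays}, and let the remaining agents, at least $n/4$ of them, be \emph{observers}. Join the actors to the first relay and the observers to the last. The graph has diameter $\Delta$. The actors play the environment of Theorem \ref{lower}, and all other agents have one action. Only the observers receive the reward. This multiplies $J$ by a factor of at least $1/4$, so an $\eps$-stationary point is $4\eps$-stationary for the actors' problem.

States and joint actions reveal nothing beyond the actors' own choices. A reward seen after $s$ communication steps can therefore affect the actors only after step $s+\Delta$. Thus the episodes played after $j\Delta,\dots,(j+1)\Delta-1$ steps are determined by random seeds and by rewards from before this window, and they form one round. A protocol with $s$ steps is an algorithm with at most $s/\Delta+1$ rounds. Theorem \ref{lower} completes the proof.
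\end{proof}

\subsection{Proof of Theorem \ref{tabular}}

\begin{proof}
Let $\Gamma=Q+\lambda/x-\lambda A$ entrywise, and put $\zeta=\eps'/(8\sqrt p)$. We first assume that every estimate has $\norm{\hat Q-Q}_\infty\le\zeta$, so that $\norm{\hat\Gamma-\Gamma}_x\le\eps'/8$.

\emph{Feasibility.} The integrand of \eqref{adv} has $x_e$-weighted sum zero over $a$. Hence $\sum_ax_e(a)\hat\Gamma_e(a)=0$, and rows keep their sums. Also $|\hat Q-\lambda A|\le2$. An entry of $x$ that is at most $\lambda/2$ therefore does not decrease, and any other entry is multiplied by at least $1-2\eta\ge1/2$. So $x\ge\lambda/4$ and $|\hat\Gamma|\le6$ throughout.

\emph{Stopping.} For $y>0$ we have $x(y+\lambda/x)^2\ge4\lambda y$. Applying this with $y=Q_e(a)-\lambda A$ gives
\[
\gap(x)\le p\lambda A+\sum_{e,a}\big(Q_e(a)-\lambda A\big)_+\le\frac\eps2+\frac{\norm\Gamma_x^2}{4\lambda}.
\]
When the algorithm stops, $\norm\Gamma_x\le\eps'$, and so $\gap(x)\le\eps$.

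\emph{Progress.} The potential $\Psi(x)=J(x)+\lambda\sum_{e,a}\log(Ax_e(a))$ is at most $1$ and is initially nonnegative. Consider a step with $s=\norm{\hat\Gamma}_x>\eps'/2$. The first-order change of $\Psi$ is $\eta\sum x\Gamma\hat\Gamma\ge3\eta s^2/4$. Since $J$ is affine in each row and takes values in $[0,1]$, its remainder is at most $\frac12(\eta\sum x|\hat\Gamma|)^2\le\eta^2ps^2/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the remainder of the barrier is at most $\lambda\eta^2\sum\hat\Gamma^2\le4\eta^2s^2$.

Thus each step increases $\Psi$ by at least $\eta s^2/2$. There are fewer than $K'$ steps, and $\sum\eta s\le4/\eps'$. The number of rounds is at most
\[
1+\frac4{\eps'\rho}\le1+\frac{54}\eps\sqrt{\frac{dL}{\log N}} .
\]

\emph{Accuracy.} Condition on all earlier estimates being accurate, and let $x^0$ be the current behavior policy. Since $|\sqrt{1+y}-1|\le|y|$, a step moves $\sqrt x$ by at most $\eta s$ in Euclidean norm. Hence $\norm{\sqrt x-\sqrt{x^0}}_2\le\rho$.

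Let $\beta=1/L\le1$. Each ratio $t=x_e(a)/x^0_e(a)$ is at most $4/\lambda=e^L$, and it satisfies
\[
t^{1+\beta}\le1+(1+\beta)(t-1)+11(\sqrt t-1)^2 .
\]
For $t\le4$ this follows from $t^\beta\le1+\beta(t-1)$ and $(t-1)^2\le9(\sqrt t-1)^2$. For $t\ge4$ it follows from $t^{1+\beta}\le et\le4e(\sqrt t-1)^2$. Averaging over $x^0_e$ and conditioning successively on the decisions gives $E_{x^0}[w^{1+\beta}]\le e^{11\rho^2}$.

The integrand of \eqref{adv} is bounded by $e^L$. Clipping therefore introduces a bias of at most
\[
e^LN^{-\beta/4}e^{11\rho^2}=\exp\Big(L-\frac{\log N}{8L}\Big).
\]
The quantities $1/\zeta$, $K'$, and $d$ are all $e^{O(L)}$. For $\log N\ge CL^2$ with $C$ large, the bias is thus at most $\zeta/2$.

Each estimate averages $\lfloor N/K'^2\rfloor$ independent terms bounded by $e^LN^{1/4}$. By Chebyshev's inequality and a union bound over at most $K'd$ entries, some sampling error exceeds $\zeta/2$ with probability at most $e^{O(L)}N^{-1/2}\le1/3$. There are at most $K'$ rounds of $K'$ batches, so at most $N$ episodes are used.
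\end{proof}

\section{Previously Existing Results}

\begin{theorem}[\cite{hoeffding}]\label{t:hoeffding}
If $X$ is a sum of $M$ independent random variables with values in $[-a,a]$, then $P(|X-E[X]|>t)\le2\exp(-t^2/(2Ma^2))$ for all $t>0$.
\end{theorem}

\begin{theorem}[\cite{john}]\label{t:john}
For every seminorm $\norm\cdot$ on $\mathbb R^k$ there is a positive semidefinite matrix $P$ such that $\norm y\le\sqrt{y^TPy}\le\sqrt k\,\norm y$ for all $y$.
\end{theorem}

\begin{algorithm}[h]
\caption{Multi-agent Off-policy Frank--Wolfe}\label{alg}
\begin{algorithmic}
\State choose any $\theta\in\Theta$, and set $\eta,K,k,b$ as in Section \ref{algs:param}
\For{$t=0,\dots,K-1$}
  \If{$k$ divides $t$} \Comment{new round}
    \State $\theta_0\leftarrow\theta$; collect $\min\{k,K-t\}$ batches of $b$ episodes with $\pi_{\theta_0}$
    \State share the private returns over the network
  \EndIf
  \State take an unused batch and compute the weights $w$ of $\theta$ relative to $\theta_0$
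  \State for each $i$, let $\hat g^i$ be the batch average of $wRz^i$, and let $\vartheta^i$ maximize $\ip{\hat g^i}\cdot$ over $\Theta^i$
  \If{$\sum_i\ip{\hat g^i}{\vartheta^i-\theta^i}\le3\eps/4$}
    \State \Return $\theta$
  \EndIf
  \State $\theta^i\leftarrow\theta^i+\eta(\vartheta^i-\theta^i)$ for all $i$
\EndFor
\State \Return $\theta$
\end{algorithmic}
\end{algorithm}

\end{document}
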